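# How many Sobolev statistics make the packing test redundant? A sharp threshold on high-dimensional spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider testing uniformity from $n$ i.i.d. points on $\mathbb S^{p-1}$, with $n,p\to\infty$. Jiang and Pham showed that the packing test detects alternatives missed by the Rayleigh and Bingham tests, which are the Sobolev tests of degrees 1 and 2. They also showed that it is asymptotically independent of them under uniformity when $p\gg(\log n)^2$. We determine up to which degree $K$ these two phenomena persist. If $p\gg(\log n)^{3/2}$, the answer is $K\le\log n+o(\sqrt{\log n})$. In this range, the packing statistic and the first $K$ Sobolev statistics are asymptotically independent in total variation under uniformity. Moreover, the packing test is uniformly consistent over a class of finitely supported alternatives on which every test based on those $K$ statistics has trivial worst-case power. Both statements fail once $K\ge\log n+c\sqrt{\log n}$ for some $c>0$. A two-sided test based on one linear combination of the $K$ statistics is then consistent against every sequence of i.i.d. alternatives against which the packing test is consistent. Finally, under uniformity, the packing test agrees asymptotically with a Sobolev test of degree at most $K$ if and only if $(K-\log n)/\sqrt{\log n}\to\infty$. With an explicit threshold and window, all these results hold whenever $p\to\infty$.

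## 1 Introduction

Let $X_1,\dots,X_n$ be independent with common law $\mu$ on the unit sphere $\mathbb S^{p-1}$, and consider testing
$$H_0:\mu=\mathrm{Unif}(\mathbb S^{p-1})\qquad\text{against}\qquad H_1:\mu\ne\mathrm{Unif}(\mathbb S^{p-1}).$$
Throughout, $p=p_n\to\infty$ at an arbitrary rate, $t_{ij}=X_i^\top X_j$ and $N=\binom n2$. Three standard procedures in this setting are the following.

1. The *Rayleigh test* [4] uses $R_n=\frac{\sqrt{2p}}n\sum_{i<j}t_{ij}$.
2. The *Bingham test* [5] uses $B_n=\frac pn\sum_{i<j}(t_{ij}^2-1/p)$.
3. The *packing test* [3] uses $P_n=pM^2-4\log n+\log\log n$, where $M=\max_{i<j}|t_{ij}|$.

Jiang and Pham [12] gave two reasons for adding the third test to the first two. Against projections of symmetric heavy-tailed vectors, with $p$ proportional to $n$, it is the only consistent one of the three. Under $H_0$, with $p/(\log n)^2\to\infty$, the three statistics are asymptotically independent, so their combination is easy to calibrate.

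The statistics $R_n$ and $B_n$ are the first two members of Giné's sequence of Sobolev statistics [9], studied in high dimensions in [6]. It is therefore natural to ask how many members of this sequence can be included before these two reasons disappear.

The existing results do not answer this question. The Rayleigh and Bingham statistics have fixed degrees, as do the sums in the independence theorems [8, 10, 20] for other testing problems. The deletion principle behind many such theorems, isolated in [18], treats a sum that changes negligibly when a few terms are removed. A growing family of sums requires control of all their combinations at once. Pham [16] found the detection thresholds of the packing test in two parametric models. For independent Gaussian data, Hsieh et al. [11] proved total variation lower bounds against tests based on symmetric polynomials of degree $O(\log n/\log\log n)$. Here the summands are dependent, and the transition occurs at a larger degree.

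We identify a threshold $K_n^*$ and a window $w_n$, given in (1) below. Our contributions are as follows.

(i) Under $H_0$, the first $K$ Sobolev statistics are asymptotically independent of $P_n$ in total variation if and only if $K\le K_n^*+o(w_n)$.

(ii) In the same range, we construct i.i.d. alternatives that the packing test detects, but over which no test based on these $K$ statistics has nontrivial worst-case power.

(iii) If $K\ge K_n^*+cw_n$ for some $c>0$, one test based on these statistics is consistent against every sequence of i.i.d. alternatives against which the packing test is consistent.

(iv) Under $H_0$, the packing test is asymptotically equal to a Sobolev test of degree at most $K$ if and only if $(K-K_n^*)/w_n\to\infty$.

Section 2 states the results, Section 3 gives two consequences, and Section 4 discusses their scope. Sections 5 and 6 contain the proofs, and Section 7 contains the technical lemmas.

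## 2 Setting and main results

### 2.1 Sobolev statistics and the critical degree

Let $\nu$ denote both the null law of $t_{12}$ and its density, which is proportional to $(1-t^2)^{(p-3)/2}$. Let $q_k$ be the Gegenbauer polynomials, orthonormal in $L^2(\nu)$ and with positive leading coefficients. For $K=K_n\ge1$, put
$$S_k=N^{-1/2}\sum_{i<j}q_k(t_{ij}),\qquad S=(S_1,\dots,S_K).$$
Up to deterministic factors tending to 1, $S_1=R_n$ and $S_2=B_n$. Observing $S$ is the same as observing the first $K$ power sums of the $t_{ij}$. A *Sobolev test of degree at most $K$* rejects for large values of $\sum_{k\le K}b_kS_k$, where all $b_k\ge0$. Define
$$K_n^*=\frac p2\big(n^{2/(p-1)}-1\big),\qquad w_n=\sqrt{p\big(n^{4/(p-1)}-1\big)},\qquad c_n=\frac{K-K_n^*}{w_n}.\tag{1}$$
If $p/(\log n)^{3/2}\to\infty$, then $K_n^*=\log n+o(\sqrt{\log n})$ and $w_n\sim2\sqrt{\log n}$.

Fix $\beta\in(0,1)$. The *packing test* rejects when $M>z_n$, where $z_n$ is any sequence with $\mathbb P_0(M>z_n)\to\beta$. The subscript $0$ refers to $H_0$.

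### 2.2 The range of asymptotic independence

**Theorem 1.** *Let $p\to\infty$. Under $H_0$,*
$$d_{TV}\big(\mathcal L(S,P_n),\ \mathcal L(S)\otimes\mathcal L(P_n)\big)\to0$$
*if and only if $\limsup c_n\le0$.*

For $K=2$, this upgrades the independence of $P_n$ and $(R_n,B_n)$ in [12, Theorem 4] to total variation. It also removes the growth condition on $p$.

### 2.3 Alternatives that only the packing test detects

**Theorem 2.** *Let $p\to\infty$ and $\limsup c_n\le0$. There are classes $\mathcal M_n$ of finitely supported laws on $\mathbb S^{p-1}$ such that*
$$\inf_{\mu\in\mathcal M_n}\mathbb P_\mu(M>z_n)\to1,$$
*whereas, uniformly over measurable $\phi:\mathbb R^K\to[0,1]$,*
$$\inf_{\mu\in\mathcal M_n}\mathbb E_\mu\phi(S)\le\mathbb E_0\phi(S)+o(1).$$

No choice of alternatives can extend this range of $K$, as the next result shows.

**Theorem 3.** *Let $p\to\infty$ and $\liminf c_n>0$. There are affine functions $T_n$ of $S$ and constants $A_n$ with $\mathbb P_0(|T_n|>A_n)=\beta$ such that, for every sequence of laws $\mu_n$ on $\mathbb S^{p-1}$,*
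$$\mathbb P_{\mu_n}(M>z_n)\to1\quad\Longrightarrow\quad\mathbb P_{\mu_n}(|T_n|>A_n)\to1.$$

No smoothness, symmetry or contiguity is assumed of $\mu_n$. In particular, the theorem covers the heavy-tailed alternatives of [12] whenever the packing test is consistent against them.

### 2.4 The packing test as a Sobolev test

**Theorem 4.** *Let $p\to\infty$. If $c_n\to\infty$, there are Sobolev tests $\phi_n$ of degree at most $K$ with*
$$\mathbb E_0\big|\phi_n-\mathbf 1\{M>z_n\}\big|\to0.$$
*If $\liminf c_n<\infty$, no sequence of measurable functions of $S$ has this property.*

Thus, when $c_n\to c\in(0,\infty)$, the vector $S$ carries information about the packing decision but does not determine it.

## 3 Consequences for combining tests

### 3.1 Combination of $p$-values

Take a null-uniform $p$-value computed from $S$, together with the $p$-value of the packing test. As in [12], reject when the smaller of the two is below $1-\sqrt{1-\beta}$. If $\limsup c_n\le0$, Theorem 1 shows that the size tends to $\beta$, however the first $p$-value was constructed. If $c_n\to\infty$, Theorem 4 provides a Sobolev statistic for which the size tends to $1-\sqrt{1-\beta}$ instead.

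### 3.2 Contiguous alternatives

Jiang and Pham [12, Section 3.2] use Le Cam's third lemma to show that the packing test is blind to contiguous Fisher–von Mises–Langevin alternatives. They suggest that the argument is more general, and Theorem 1 gives such a generalization.

Suppose that the laws of $(t_{ij})$ under a sequence of alternatives are contiguous to the null laws. Suppose also that their likelihood ratios equal $g_n(S)+o_{\mathbb P_0}(1)$, with $\limsup c_n\le0$. Then the laws of $P_n$ under the two hypotheses merge in total variation. Indeed, the likelihood ratios are uniformly integrable with means tending to 1, so we may truncate $g_n$ and apply Theorem 1.

## 4 Discussion

The threshold has a geometric meaning. To leading order, it is the degree at which the largest zero of $q_k$ reaches the typical value of $M$. The same relation between degree and angle underlies the Kabatiansky–Levenshtein bound for spherical codes [13]. Above this degree, a polynomial kernel can give one extreme pair a weight comparable to the fluctuation of all other pairs together.

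Theorem 3 compares consistency, and makes no claim when the packing test has intermediate power. The alternatives in Theorem 2 are constructed for the purpose and are not heavy-tailed projections. We do not treat fixed $p$.

## 5 Proofs of the main results

### 5.1 Notation and an approximation in total variation

Unless stated otherwise, we work under $H_0$ and with $n$ large. The $t_{ij}$ are pairwise independent, and those sharing a given index are mutually independent. Let $\Psi_k$ be the vector of the $d_k$ orthonormal spherical harmonics of degree $k$. Then
$$q_k(x^\top y)=d_k^{-1/2}\Psi_k(x)^\top\Psi_k(y),\qquad\sum_{k\ge1}\frac1{d_k}\le\sum_{k\ge1}\binom{p+k-2}{k}^{-1}=\frac1{p-3}.\tag{2}$$

For $0<y<1$, put $\Lambda(y)=N\,\mathbb P(|t_{12}|>y)$, and define $y_u$ by $\Lambda(y_u)=u$. Put
$$s(y)=\sqrt{1-y^2},\quad\sigma(y)=\frac{s(y)^2}{py},\quad w(y)=\frac{\sqrt p\,y}{s(y)},\quad\kappa(y)=\frac{p-3}2\Big(\frac1{s(y)}-1\Big),$$
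and write $\sigma=\sigma(y_1)$.

Let $\xi_u$ be the point process of those $t_{ij}$ with $|t_{ij}|>y_u$. Let $\Pi_u$ be a Poisson process with intensity $N\nu$ on $\{|t|>y_u\}$. By Lemma 5, $d_{TV}(\xi_u,\Pi_u)\to0$ for fixed $u$. Hence $\Lambda(z_n)\to u_\beta:=-\log(1-\beta)$.

Write $\|f\|_x^2=\int_{-x}^xf^2\,d\nu$ and
$$\ell(x,t)=\sup_f\frac{f(t)^2}{N\|f\|_x^2}.$$
The supremum is over $f=q$ and $f=\sqrt{1-t^2}\,q$, with $q$ a nonzero polynomial of degree at most $K$. The function $\ell$ is even in $t$ and nonincreasing in $x$.

Finally, let $e=N^{-1/2}(q_1,\dots,q_K)^\top$, so that $S=\sum_{i<j}e(t_{ij})$. Put
$$m_x=N\int_{-x}^xe\,d\nu,\qquad\Sigma_x=N\int_{-x}^xee^\top d\nu.$$
Then $\Sigma_x\preceq I$ and
$$e(t)^\top\Sigma_x^{-1}e(t)\le\ell(x,t).\tag{3}$$

**Proposition 1.** *Suppose that $c_n\le\bar c<\infty$. Fix $L\ge2$, put $x=y_L$, and let $G_L\sim\mathcal N(m_x,\Sigma_x)$ be independent of $\Pi_L$. Then*
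$$\limsup_{n\to\infty}d_{TV}\Big((S,\xi_L),\ \Big(G_L+\sum_{t\in\Pi_L}e(t),\ \Pi_L\Big)\Big)\le CL^{-1/3},$$
*where $C$ depends only on $\bar c$.*

The proof is in Section 6.

### 5.2 Proof of Theorem 1

Suppose that $\limsup c_n\le0$. With probability at least $1-u$, every point of $\Pi_L$ has modulus at most $y_u$. By (3) and Lemma 3(c), $\Sigma_{y_L}^{-1/2}\sum_{t\in\Pi_L}e(t)\to0$ in probability. Proposition 1 therefore gives
$$\limsup_n d_{TV}\big((S,\xi_L),(G_L,\Pi_L)\big)\le CL^{-1/3}.$$
The variable $M$ is a function of $\xi_L$ unless $\xi_L$ is empty, which has limiting probability $e^{-L}$. Letting $L\to\infty$ proves independence. It also shows that
$$d_{TV}\big(\mathcal L(S,\xi_u),\mathcal L(S)\otimes\mathcal L(\xi_u)\big)\to0\quad\text{for every fixed }u.\tag{4}$$

Conversely, suppose that $c_n\ge c>0$ along a subsequence. Let $q$ be the polynomial of Lemma 4 for $y=y_1$, and put
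$$T=\sum_{i<j}q(t_{ij})-N\int_{-y}^yq\,d\nu=T^\circ+\sum_{|t_{ij}|>y}q(t_{ij}).\tag{5}$$
Then $T$ is an affine function of $S$. The variable $T^\circ$ is centered, with variance at most $N\|q\|_y^2=O(1)$.

We have $T=T^\circ$ on $\{M\le y\}$ and $T\ge T^\circ+1$ on $\{M>y\}$. With $\Phi$ the standard normal distribution function, Lemma 5 gives
$$\mathbb E[\Phi(T)\mid M>y]-\mathbb E[\Phi(T)\mid M\le y]\ge\mathbb E[\Phi(T^\circ+1)-\Phi(T^\circ)]-o(1).$$
The right side is bounded away from zero because $T^\circ$ is tight. Since $\mathbb P(M\le y)\to e^{-1}$, independence fails. ∎

### 5.3 Proof of Theorem 2

Fix an integer $r\ge2$ with $1/r<u_\beta$, and put $y=y_{1/r}$ and $R=\lfloor N/r\rfloor$. Call a set of $r^2$ unit vectors a *cluster* if their pairwise inner products all equal one number $t\in(y,1)$. Clusters exist for every such $t$ once $p\ge r^2$. Let $\mathcal M_n(r)$ consist of the laws $R^{-1}\sum_{a=1}^R\mathrm{Unif}(V_a)$, where $V_1,\dots,V_R$ are clusters.

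Sample from such a law by drawing a label $a$ and then a vector in $V_a$. If two observations have the same label, then $M>y>z_n$. The packing test therefore has power at least $1-\prod_{i<n}(1-i/R)\ge1-e^{-r}$ throughout $\mathcal M_n(r)$.

Now choose the clusters independently at random. For each one, draw $t$ from $\nu$ conditioned on $(y,1)$, and apply a Haar rotation. The number of pairs with equal labels has mean $r+o(1)$. Outside an event of probability at most $1/r+o(1)$, no label occurs three times and no vector of a cluster is drawn twice.

Condition on such a pattern, with $b$ repeated labels. The sample then has the null law conditioned on $t_{ij}>y$ for $b$ specified disjoint pairs. By symmetry, the conditional mean of $\phi(S)$ is
$$\mathbb E_0[\phi(S)D_b]\big/\mathbb E_0D_b,\tag{6}$$
where $D_b$ counts ordered $b$-tuples of disjoint pairs with $t_{ij}>y$.

Let $Z$ be the number of positive points of $\xi_{1/r}$. Outside an event of probability $O(1/n)$, we have $D_b=Z(Z-1)\cdots(Z-b+1)$. The variable $Z$ converges to a Poisson variable with mean $1/(2r)$. Also $\mathbb E_0D_b\to(2r)^{-b}$, which is the $b$-th factorial moment of that limit. Hence $D_b$ is uniformly integrable. By (4), expression (6) equals $\mathbb E_0\phi(S)+o(1)$, uniformly in $\phi$.

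The average power of $\phi$ over the random clusters is thus at most $\mathbb E_0\phi(S)+1/r+o(1)$. The same bound holds for its infimum over $\mathcal M_n(r)$. Take $\mathcal M_n=\mathcal M_n(r_n)$ with $r_n\to\infty$ sufficiently slowly. ∎

### 5.4 Proof of Theorem 3

After decreasing $K$, we may assume that $c_n$ is bounded above and bounded away from zero. Let $q$ be the polynomial of Lemma 4 for $y=y_{2u_\beta}<z_n$, and define $T_n$ by (5).

Under $H_0$, the term $T^\circ$ is tight, and the last sum in (5) has $2u_\beta$ terms on average. By Lemma 3(c), $q$ is bounded on $\{y\le|t|\le y_u\}$ for each fixed small $u$. Since $\mathbb P_0(M>y_u)\le u$, the sequence $T_n$ is tight.

The statistic $T_n$ is a nonconstant polynomial on a product of spheres, so its null law is continuous. We can therefore choose bounded $A_n$ with $\mathbb P_0(|T_n|>A_n)=\beta$.

The kernel satisfies $q\ge-o(1)$ on $[-1,1]$, and $q\ge1$ on $\{|t|>z_n\}$. The centering in (5) has modulus at most $N\|q\|_y=O(n)$. If $\mathbb P_{\mu_n}(M>z_n)\to1$, Lemma 6 gives $|T_n|\to\infty$ in $\mathbb P_{\mu_n}$-probability. ∎

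### 5.5 Proof of Theorem 4

We may replace $z_n$ by $y=y_{u_\beta}$.

*Sufficiency.* Let $\pi_k^z$ be the monic orthogonal polynomials for $\|\cdot\|_z$. Their zeros lie in $(-z,z)$. Define $q$ to be proportional to
$$\sum_{k\le K,\ k\text{ even}}\frac{\pi_k^y(y)\,\pi_k^y(t)}{\|\pi_k^y\|_y^2},$$
normalized by $q(y)=1$. Then $q\ge1$ on $\{|t|\ge y\}$. Among even polynomials of degree at most $K$ with value 1 at $y$, it minimizes $\|\cdot\|_y$. Lemma 4 thus gives $N\|q\|_y^2=O(c_n^{-2})\to0$.

Consequently $T^\circ\to0$ in probability in (5). The events $\{T>1/2\}$ and $\{M>y\}$ then agree with probability tending to 1.

It remains to check that $q$ has nonnegative Gegenbauer coefficients; see [2] for classical results of this kind. Differentiating the orthogonality relations gives
$$-\partial_z\pi_k^z=\sum_{j<k}\frac{(1+(-1)^{j+k})\,\nu(z)\,\pi_k^z(z)\,\pi_j^z(z)}{\|\pi_j^z\|_z^2}\,\pi_j^z.$$
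All the coefficients on the right are nonnegative, and $\pi_k^1$ is a positive multiple of $q_k$. Integrate up to $z=1$ and use induction on $k$. This shows that every $\pi_k^z$, and hence $q$, has nonnegative Gegenbauer coefficients.

*Necessity.* Pass to a subsequence with $c_n\le\bar c$. Fix a large $L$, and put $x=y_L$, $\gamma=L^{-1/4}$ and $h=\gamma\sigma$. Each $\pi_k^x$ is positive, nondecreasing and convex on $[x,\infty)$. For $y-h<t<y$, this gives
$$0\le\pi_k^x(t+h)-\pi_k^x(t)\le\gamma\,\pi_k^x(t+\sigma).$$
Expanding in the basis $(\pi_k^x)$ and using Lemma 3(c), we obtain
$$\big|\Sigma_x^{-1/2}(e(t+h)-e(t))\big|^2\le\gamma^2\ell(x,t+\sigma)\le\gamma^2e^{C\sqrt{\log L}}\le1.\tag{7}$$

Work in the approximating model of Proposition 1. Let $Y$ be the sum of $G_L$ and the contributions of the Poisson points of modulus at most $y-h$. Consider the configurations with exactly one further point, located at $t\in(y-h,y)$ or at $t+h$. The packing test accepts in the first case and rejects in the second. Any test $\phi$ therefore disagrees with it with probability at least
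$$e^{-\Lambda(y-h)}\int_{y-h}^yN\nu(t+h)\,\mathbb E\big[\phi(Y+e(t))+1-\phi(Y+e(t+h))\big]\,dt.$$

By (7), the expectation is at least $1/2$. By Lemma 1, the whole expression is at least $c_\beta\gamma$, where $c_\beta>0$ does not depend on $L$. In the original model, the disagreement probability is at least $c_\beta L^{-1/4}-CL^{-1/3}-o(1)$. This is bounded away from zero when $L$ is large. ∎

## 6 Proof of Proposition 1

By Lemma 1, $K=n^{o(1)}$. Put $\varepsilon=n^{-1/30}$, and let $G$ be an independent standard Gaussian vector in $\mathbb R^K$. We first show that adding $\varepsilon G$ to $S$ costs little in total variation. We then approximate the smoothed vector. Using integration by parts for the first task is a standard device of Malliavin calculus; see [15].

**Step 1: nondegeneracy.** Let $J=\{1,\dots,m\}$ with $m=\lfloor n/L^2\rfloor$. Let $M_J$ be the maximum of $|t_{ij}|$ over pairs meeting $J$. A union bound gives $\mathbb P(M_J>y_{2L})\le5/L$.

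Let $D$ denote the gradient in $(X_i)_{i\in J}$, each sphere carrying the metric of radius $\sqrt p$. Put $\varsigma=\min_{|b|=1}|D(b^\top S)|$. We claim that
$$\mathbb P(\varsigma<\varsigma_n)\le C/L+o(1)\quad\text{for some deterministic }\varsigma_n=n^{-o(1)}.\tag{8}$$

Let $\omega_{ij}$ be the unit tangent vector at $X_i$ pointing towards $X_j$, and let $f=\sqrt{1-t^2}\,b^\top e'(t)$. Then
$$|D(b^\top S)|^2=\frac1p\sum_{i\in J}\Big|\sum_{j\ne i}f(t_{ij})\omega_{ij}\Big|^2,\qquad N\|f\|_1^2=\sum_kk(k+p-2)b_k^2\ge(p-1)|b|^2.\tag{9}$$
Let $V$ be the $K$-dimensional space of these functions $f$. On $\{M_J\le x\}$ we may replace $f$ by $f\mathbf 1_{[-x,x]}$. We bound the cross terms and the diagonal terms in (9) separately.

*Cross terms.* Let $\varphi$ be a vector listing a $\|\cdot\|_x$-orthonormal basis of $V$, set equal to zero outside $[-x,x]$. For distinct $i,j,l$, put
$$W_{ijl}=\varphi(t_{ij})\varphi(t_{il})^\top\,\omega_{ij}^\top\omega_{il},\qquad Q_{jl}=\mathbb E[W_{ijl}\mid X_j,X_l].$$
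The matrix $W_{ijl}$ is centered given $(X_i,X_j)$ and given $(X_i,X_l)$. Also $\mathbb E\|W_{ijl}\|_F^2\le K^2$.

Let $a_k\in\mathbb R^K$ be the Gegenbauer coefficients of a primitive of $\varphi/\sqrt{1-t^2}$. Parseval's identity for gradients and (2) give
$$Q_{jl}=\sum_{k\ge1}k(k+p-2)\,a_ka_k^\top\,\frac{q_k(t_{jl})}{\sqrt{d_k}},\qquad\sum_{k\ge1}k(k+p-2)\,a_ka_k^\top=I.$$
Each rank-one term of the second sum has norm at most 1. Hence $\mathbb E\|Q_{jl}\|_F^2\le1/(p-3)$.

The matrices $W_{ijl}-Q_{jl}$ are orthogonal for distinct index sets, and so are the $Q_{jl}$. It follows that
$$\mathbb E\Big\|\frac1{mn}\sum_{i\in J}\sum_{j,l}W_{ijl}\Big\|_F^2\le C\Big(\frac{K^2}m+\frac1p\Big)\to0.$$
The cross terms are therefore $o_{\mathbb P}(N)\|f\|_x^2$, uniformly over $f\in V$.

*Diagonal terms.* Keep only the $N_0=m(n-m)\ge N/L^2$ pairs with $i\in J$ and $j\notin J$, and truncate further at $x'=y_{L^4}$. Let $\psi$ list a $\|\cdot\|_{x'}$-orthonormal basis of $V$, set equal to zero outside $[-x',x']$. Then $|\psi(t)|^2\le N\ell(x',t)$ and $\int|\psi|^2d\nu=K$.

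Use Lemma 3(a) for $|t|\ge y_{\sqrt n}$ and Lemma 3(b) for smaller $|t|$. Pairwise independence gives
$$\mathbb E\Big\|\frac1{N_0}\sum\psi(t_{ij})\psi(t_{ij})^\top-I\Big\|_F^2\le\frac{L^2}N\int|\psi|^4d\nu\le CL^2\Big(\int_{L^4}^\infty u^{-1.8}du+\frac{K^3}{\sqrt n}\Big)\le\frac CL+o(1).$$
Outside an event of probability $C/L+o(1)$, the diagonal terms are thus at least $N_0\|f\|_{x'}^2/2$ for all $f\in V$.

By Lemma 3(d), $\|f\|_{x'}^2\ge c_L\|f\|_x^2\ge n^{-o(1)}\|f\|_1^2$. Together with (9), this proves (8).

**Step 2: smoothing.** Fix $v\in\mathbb R^K$. Put
$$\Gamma=(\langle DS_k,DS_l\rangle)_{k,l},\qquad b=\Gamma^{-1}v,\qquad Z=\sum_kb_kDS_k,\qquad Z_l=\sum_k(\Gamma^{-1})_{kl}DS_k.$$
The derivative of $S$ along $Z$ is $v$, and
$$\operatorname{div}Z=b^\top\Delta_JS-\sum_lD^2S_l(Z_l,Z)-\sum_{k,l}b_kD^2S_k(Z_l,DS_l).$$
We have $|Z_l|\le1/\varsigma$ and $|Z|\le|v|/\varsigma$. Moreover, $\sum_lZ_l\otimes DS_l$ is an orthogonal projection of rank $K$. Hence
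$$|\operatorname{div}Z|\le\varsigma^{-2}|v|\big(|\Delta_JS|+2K\|D^2S\|_F\big).$$

Each summand of $S_k$ is an eigenfunction of $\Delta_J$ with eigenvalue of modulus at most $2K^2$. On the full product of spheres, $S_k$ is an eigenfunction with eigenvalue $-2k(k+p-2)/p$. Orthogonality of the summands and Bochner's formula therefore give $\mathbb E|\Delta_JS|^2+\mathbb E\|D^2S\|_F^2\le8K^5$.

Let $\chi$ be the product of two piecewise linear cutoffs. The first equals 1 for $M_J\le y_{2L}$ and 0 for $M_J\ge y_L$. The second equals 1 for $\varsigma\ge\varsigma_n$ and 0 for $\varsigma\le\varsigma_n/2$. By Step 1, $\mathbb E(1-\chi)\le C/L+o(1)$.

We have $|DM_J|\le\sqrt{2/p}$ and $|D\varsigma|\le\|D^2S\|_F$. By Lemma 1, $y_L-y_{2L}\asymp\sigma$ and $(\sigma\sqrt p)^{-1}=n^{o(1)}$. The Lipschitz vector field $\chi Z$ thus satisfies
$$\mathbb E|\operatorname{div}(\chi Z)|\le n^{o(1)}|v|.$$

Condition on $(X_i)_{i\notin J}$, and write $\mathbb E_J$ for the conditional expectation. For smooth $F:\mathbb R^K\to[0,1]$, integration by parts gives
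$$\frac d{d\theta}\,\mathbb E_J[\chi F(S+\theta v)]=-\mathbb E_J[F(S+\theta v)\operatorname{div}(\chi Z)].$$
The $\chi$-weighted conditional laws of $S$ and $S+v$ are therefore within $\mathbb E_J|\operatorname{div}(\chi Z)|$ in total variation. On $\{\chi>0\}$, the process $\xi_L$ is a function of the conditioning variables. Taking $v=\varepsilon G$, we obtain
$$d_{TV}\big((S,\xi_L),(S+\varepsilon G,\xi_L)\big)\le C/L+o(1).\tag{10}$$

**Step 3: separating the large inner products.** Put $u=n^{1/4}$, $y=y_u$, $g=e\mathbf 1_{[-y,y]}$ and $U=\sum_{i<j}g(t_{ij})$. Then $N\,\mathbb E|g|^2\le K$. Averaging a $[0,1]$-valued function over $\varepsilon G$ makes it $\varepsilon^{-1}$-Lipschitz. By Lemma 5,
$$d_{TV}\big((U+\varepsilon G,\xi_u),(U+\varepsilon G,\Pi_u)\big)\le Cu\big(u/n+\varepsilon^{-1}\sqrt{K/n}\big)\to0,\tag{11}$$
where $\Pi_u$ is independent of $(U,G)$. Recall that $S=U+\sum_{t\in\xi_u}e(t)$.

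**Step 4: Gaussian approximation of $U$.** We use the invariance principle for multilinear forms [17], in its Lindeberg form. By (3) and Lemma 3(b), $\sup|g|\le n^{-1/8+o(1)}$. Expand $g-\mathbb Eg=\sum_{k\ge1}\hat g_kq_k$. By (2), in $L^2$,
$$U-\mathbb EU=\sum_{k\ge1}\hat g_kd_k^{-1/2}\sum_{i<j}\Psi_k(X_i)^\top\Psi_k(X_j).$$

Replace $(\Psi_k(X_i))_k$ by independent standard Gaussian vectors $(G_{ik})_k$, one index $i$ at a time. The expression is affine in the argument being replaced. Given the other arguments, the two versions of its linear part are centered and have the same covariance.

Given $X_i$, the original linear part is a sum of fewer than $n$ independent centered vectors. Each is either a copy of $g(t_{12})-\mathbb Eg$ or a Gaussian vector with the same covariance. Rosenthal's inequality, applied coordinatewise, bounds its third absolute moment by
$$n^{o(1)}\big(n^{-3/2}+n^{-1}\sup|g|\big)\le n^{-9/8+o(1)}.$$
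The replacement is conditionally Gaussian, so Jensen's inequality gives the same bound for it. Smoothed test functions have third derivatives $O(\varepsilon^{-3})$. The total error is $\varepsilon^{-3}n^{-1/8+o(1)}\to0$.

Separating the sample mean from the residuals gives
$$(Nd_k)^{-1/2}\sum_{i<j}G_{ik}^\top G_{jk}=\sqrt{1-1/n}\;Y_k-Y_k'/\sqrt n.$$
Here $Y_k$ and $Y_k'$ are independent standardized chi-squared variables, and $Y_k$ has $d_k$ degrees of freedom. Replacing the right side by $Y_k$, for all $k$, costs $O(\varepsilon^{-1}\sqrt{K/n})$.

By Stirling's formula for the entropy of a gamma law, the Kullback–Leibler divergence of $Y_k$ from $\mathcal N(0,1)$ is $O(1/d_k)$. By (2) and Pinsker's inequality, all the $Y_k$ may be replaced by standard normal variables at a total cost $O(p^{-1/2})$.

For $z\ge y$, put $\tilde\Sigma_z=\Sigma_z+\varepsilon^2I-N(\mathbb Eg)(\mathbb Eg)^\top$. We have shown that
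$$d_{TV}\big(U+\varepsilon G,\ \mathcal N(m_y,\tilde\Sigma_y)\big)\to0.\tag{12}$$
Since $\mathbb Eg=-\int_{|t|>y}e\,d\nu$, the Cauchy–Schwarz inequality gives $N(\mathbb Eg)(\mathbb Eg)^\top\preceq(u/N)I$. Hence $\Sigma_z\preceq\tilde\Sigma_z\preceq\Sigma_z+\varepsilon^2I$.

**Step 5: moving the cutoff from $y$ to $x$.** For $y\le z\le x$, let $E_z$ be the sum of $\sum_{t\in\Pi_u,\,z<|t|\le x}e(t)$ and an independent $\mathcal N(m_z,\tilde\Sigma_z)$ vector. For measurable $F:\mathbb R^K\to[0,1]$, put $F_z(v)=\mathbb EF(E_z+v)$. Differentiating the Gaussian and Poisson parts gives
$$\frac d{dz}F_z(0)=-N\nu(z)\sum_{v=e(\pm z)}\Big[F_z(v)-F_z(0)-v^\top\nabla F_z(0)-\tfrac12v^\top\nabla^2F_z(0)v\Big].$$

Because of the Gaussian component, each bracket has modulus at most $C(v^\top\tilde\Sigma_z^{-1}v)^{3/2}\le C\ell(z,z)^{3/2}$. Lemma 3(a) now gives
$$d_{TV}(E_y,E_x)\le C\int_L^\infty r^{-1.35}\,dr\le CL^{-1/3}.\tag{13}$$

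All the $E_z$ are independent of $\Pi_L$, viewed as a restriction of $\Pi_u$. By Lemma 3(d), $\|\Sigma_x^{-1}\|\le n^{o(1)}$. Replacing $\tilde\Sigma_x$ by $\Sigma_x$ therefore costs $O(\sqrt K\varepsilon^2\|\Sigma_x^{-1}\|)=o(1)$. Combining (10)–(13) proves the proposition. ∎

## 7 Technical results

**Lemma 1.**

*(a) Uniformly for $u,v$ in compact subsets of $(0,\infty)$,*
$$y_u-y_v=\sigma\big(\log(v/u)+o(1)\big),\quad N\nu(y_u)\sim\frac u{2\sigma},\quad\frac{y_u}\sigma\sim w(y_u)^2\asymp w_n^2,\quad\kappa(y_u)=K_n^*+o(w_n).$$
*The constants in $\asymp$ are absolute. Moreover, $py_u^2\to\infty$ and $py_u^2=O(\log n)$. The quantities $K_n^*$, $w_n$ and $1/s(y_u)$ are all $n^{o(1)}$.*

*(b) For $1\le u\le\sqrt n$, we have $py_u^2\ge1$ and $w_n+|K_n^*-\kappa(y_u)|\le Cu^{1/20}w(y_u)$.*

**Proof.** Integration by parts gives, for $py^2\ge1$,
$$\Lambda(y)\asymp N\nu(y)\sigma(y)\asymp\frac{n^2s(y)^{p-1}}{\sqrt p\,y}.\tag{14}$$
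It also gives $\Lambda(y)\sim2N\nu(y)\sigma(y)$ when $py^2\to\infty$.

Put $\rho=n^{2/(p-1)}=n^{o(1)}$, $t_0=\sqrt{1-\rho^{-2}}$ and $\tau=\sqrt p\,t_0$. Then $\tau\to\infty$, $\tau^2\le\min(p,C\log n)$, $w_n=\rho\tau$ and $K_n^*\le C\rho\log n$.

Fix $u_0>0$. For $u_0\le u\le\sqrt n$, write $y=y_u$ and $s=s(y)$. By (14), $p^{-1/2}<y<t_0$ and $1\le(\rho s)^{p-1}\le Cu\tau$. In particular $s^2\le1/\rho$, so $y^2\ge t_0^2/2$. Therefore $w(y)\asymp\tau/s$ and $w_n/w(y)\asymp\rho s$. We also have
$$0\le K_n^*-\kappa(y)\le\frac{p(\rho s-1)+3}{2s}\le C(1+u)^{1/20}\,\frac{\log\tau}s.$$
These estimates prove (b). They also prove the comparisons with $K_n^*$ and $w_n$ in (a), since $\rho s\to1$ for bounded $u$.

Finally, $\sigma/y_1\to0$ and $\sigma y_1/s(y_1)^2=1/p\to0$. Thus $\sigma(y)\sim\sigma$ and $y\sim y_1$ whenever $y=y_1+O(\sigma)$. Integrating $-\Lambda'/\Lambda\sim1/\sigma$ gives the remaining assertions. ∎

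The next lemma is the classical bound by the Szegő function [19, Chapters X–XI], applied to a truncated weight.

**Lemma 2.** *If $0<x<t<1$ and $t=x\cosh\zeta$ with $\zeta>0$, then*
$$N\nu(t)\,\ell(x,t)\le\frac1{x\sinh^2\zeta}\exp\Big\{2(K+1-\kappa(x))\zeta-\frac{(p-3)x^2\zeta^3}{3s(x)^3}\Big\}.$$

**Proof.** Put $a=(p-3)/2$, $s=s(x)$ and $r=(1-s)/(1+s)$. For $z=x(\omega+\omega^{-1})/2$, we have
$$1-z^2=\frac{(1-r\omega^2)(1-r\omega^{-2})}{(1+r)^2}.$$
If $\deg q\le K$, the function
$$F(\omega)=\omega^Kq(z)\Big(\frac{1-r\omega^2}{1+r}\Big)^a(1-\omega^2)^{1/2}$$
is bounded and analytic in the unit disc. The mean of $|F|^2$ over the unit circle is $2I/(\pi x)$, where $I=\int_{-x}^xq(z)^2(1-z^2)^a\,dz$.

The Cauchy–Schwarz inequality for the Taylor series gives $|F(\omega)|^2\le2I/(\pi x(1-|\omega|^2))$. At $\omega=e^{-\zeta}$ this reads
$$q(t)^2(1-t^2)^a\le\frac{I\,e^{2(K+1)\zeta+a\psi(\zeta)}}{2\pi x\sinh^2\zeta},\qquad\psi(\zeta)=\log\frac{1-re^{2\zeta}}{1-re^{-2\zeta}}.$$
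Now $\psi(0)=0$ and
$$\psi'(\zeta)=2-\frac{2s}{1-t^2}\le-2\Big(\frac1s-1\Big)-\frac{2x^2\zeta^2}{s^3}.$$
Integration proves the bound for $f=q$. For $f=\sqrt{1-t^2}\,q$, repeat the argument with $a+1$ in place of $a$, and use $\psi\le0$. ∎

**Lemma 3.** *Suppose that $c_n\le\bar c<\infty$. Below, $C$ depends only on $\bar c$.*

*(a) For $1\le u\le\sqrt n$, $\ell(y_u,y_u)\le Cu^{-0.9}$.*

*(b) If $py^2\ge1$ and $|t|\le y$, then $\ell(y,t)\le CK^2/\Lambda(y)$.*

*(c) For fixed $0<u<L$,*
$$\limsup_n\sup_{y_L\le t\le y_u}\ell(y_L,t)\le u^{-1}\exp\big\{C\sqrt{\log(eL/u)}\big\}.$$
*The left side is zero if $\limsup c_n\le0$.*

*(d) For fixed $L<L'$ and every $f$ allowed in the definition of $\ell$,*
$$\|f\|_{y_L}^2\le C_{L,L'}\|f\|_{y_{L'}}^2,\qquad\|f\|_1^2\le n^{o(1)}\|f\|_{y_L}^2.$$

**Proof.** Let $py^2\ge1$. Apply Lemma 2 with $t=y$ and $\zeta^{-1}=(K-\kappa(y))_++w(y)\ge1$. Then $x=y/\cosh\zeta$ satisfies
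$$(\kappa(y)-\kappa(x))\zeta\le\frac{w(y)^2\zeta^3}{s(y)}\le1.$$
Hence $N\nu(y)\ell(y,y)\le N\nu(y)\ell(x,y)\le C/(y\zeta^2)$. By (14),
$$\Lambda(y)\,\ell(y,y)\le C\Big(1+\frac{(K-\kappa(y))_+^2}{w(y)^2}\Big).\tag{15}$$

Part (a) follows from (15) and Lemma 1(b).

For $|t|\ge p^{-1/2}$, part (b) follows from (15) and $\ell(y,t)\le\ell(|t|,|t|)$. On $[-p^{-1/2},p^{-1/2}]$ we have $\nu\asymp\sqrt p$ and $1-t^2\asymp1$. Expansion in Legendre polynomials on that interval gives $\ell(y,t)\le CK^2/N$, which completes (b).

For (c), write $t=y_{u'}$ with $u\le u'\le L$. Apply Lemma 2 with $x=y_v$, where $v\ge eL$ is fixed. By Lemma 1, $x\zeta^2\sim2\sigma\log(v/u')$ and $w_n\zeta\asymp\sqrt{\log(v/u')}$. Therefore
$$\ell(y_L,t)\le\ell(x,t)\le\frac{1+o(1)}{u'\log(v/u')}\exp\Big\{C\big((c_n)_++o(1)\big)\sqrt{\log(v/u')}\Big\}.$$
Take $v=eL$ for the first assertion. For the second, let $n\to\infty$ and then $v\to\infty$.

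The first inequality in (d) follows by integrating (c) over $y_{L'}\le|t|\le y_L$. For the second, take $x=y_{eL}$ and $\tau=\sqrt p\,x$. The exponent in Lemma 2 is at most
$$Cw_n\zeta-c(w_n\zeta)^3/\tau\le C\sqrt\tau=o(\log n).$$
Consequently
$$\int_{|t|>y_L}f^2\,d\nu\le2\|f\|_x^2\,e^{C\sqrt\tau}\int_{c/w_n}^\infty\frac{d\zeta}{\sinh\zeta}\le n^{o(1)}\|f\|_x^2.\qquad∎$$

**Lemma 4.** *Suppose that $\liminf c_n>0$, and let $y=y_u$ with $u$ fixed. There is an even polynomial $q$ of degree at most $K$ such that*
$$q(y)=1,\qquad q\ge1\ \text{ on }\{|t|\ge y\},\qquad\inf q\ge-o(1),\qquad N\|q\|_y^2=O(c_n^{-2}).$$

**Proof.** Put $\lambda=(p-2)/2$, $s=s(y)$ and $\tau=\sqrt p\,y\to\infty$. Choose an even $k$ with $k+\lambda=\lambda/s+D$, where
$$D=\tfrac14\min(1,c_n)\,w_n+O(1)\asymp\tau/s.$$
By Lemma 1, $k=K_n^*+D+o(w_n)$.

By [19, (4.7.11)], the function $v(\theta)=\sin^\lambda\theta\;q_k(\cos\theta)$ solves
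$$v''+Qv=0,\qquad Q(\theta)=(k+\lambda)^2-\frac{\lambda(\lambda-1)}{\sin^2\theta}.$$
The function $Q$ increases on $(0,\pi/2]$. Let $\theta_1<\theta_2$ be the first positive critical point and the first positive zero of $v$. Since $v$ is increasing and convex while $Q\le0$, we have $Q(\theta_1)>0$.

Put $\theta_y=\arccos y$ and $\Delta=\delta s/\sqrt p$, with $\delta>0$ small and fixed. On $[\theta_y-\Delta,\theta_y]$, we have $\sin\theta\ge s(1-2\delta\tau/p)$. Hence $\lambda/\sin\theta\le\lambda/s+D/2$ there, and so $Q\ge D\lambda/s$. Since $\Delta^2D\lambda/s\asymp\tau\to\infty$, Sturm's comparison theorem gives $\theta_2\le\theta_y$.

Also $Q(\theta_y)\le Cp\tau/s^2$, so a second comparison gives $\theta_2-\theta_1\ge cs/\sqrt{p\tau}$. From $Q(\theta_1)>0$ we get $\sin\theta_1\ge s(1-C\tau/p)$. With $x_i=\cos\theta_i$, it follows that
$$y\le x_1\le y(1+o(1)),\qquad x_1-x_2\ge c\,\sigma\sqrt\tau.\tag{16}$$

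By Sonin's argument, $v^2+v'^2/Q$ is nonincreasing on $[\theta_1,\pi/2]$, since its derivative is $-v'^2Q'/Q^2$. Thus $q_k^2\nu$, which is proportional to $v^2/\sin\theta$, attains its maximum over $[-x_1,x_1]$ at $x_1$.

Put $A(t)=q_k(tx_1/y)/q_k(x_1)$. The ratio $\nu(t)/\nu(tx_1/y)$ increases with $|t|$, so
$$A(t)^2\nu(t)\le\nu(y)\qquad(|t|\le y).\tag{17}$$

Let $r=\lfloor c_nw_n/4\rfloor$, and let $U_{r-1}$ be the Chebyshev polynomial of the second kind. Define
$$q(t)=A(t)\,\big(U_{r-1}(t/y)/r\big)^2.$$
Its degree is $k+2r-2\le K$. Both factors equal 1 at $y$ and are nondecreasing to the right of $y$. By (17) and Lemma 1,
$$N\|q\|_y^2\le N\nu(y)\,y\int_0^\pi\Big(\frac{\sin r\theta}{r\sin\theta}\Big)^4\sin\theta\,d\theta\le\frac{Cuw_n^2}{r^2}=O(c_n^{-2}).$$

The second factor of $q$ lies in $[0,1]$ on $[-y,y]$. The first can be negative only for $|t|\le z:=yx_2/x_1$. By (16), $(y-z)/\sigma\to\infty$, so $\nu(y)/\nu(z)\to0$ by Lemma 1(a). Now (17) gives $\inf q\ge-o(1)$. ∎

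The following is an interpolation form of the local dependence argument for Poisson approximation [1].

**Lemma 5.** *Let $g$ be a bounded vector-valued function vanishing on $\{|t|>y_u\}$. Put $U=\sum_{i<j}g(t_{ij})$ and $V=N\,\mathbb E|g(t_{12})|^2$. Let $F$ take values in $[0,1]$ and be $A$-Lipschitz in its first argument. If $\Pi_u$ is independent of the data, then*
$$|\mathbb EF(U,\xi_u)-\mathbb EF(U,\Pi_u)|\le Cu\big(u/n+A\sqrt{V/n}\big).$$

**Proof.** Form $\xi^\theta$ by retaining each point of $\xi_u$ with probability $\theta$ and each point of $\Pi_u$ with probability $1-\theta$. Let $\xi^\theta_-$ be the same process without the pair $\{1,2\}$. Put $\partial_tF(v,\xi)=F(v,\xi+\delta_t)-F(v,\xi)$. Then
$$\frac d{d\theta}\mathbb EF(U,\xi^\theta)=N\int_{|t|>y_u}\Big(\mathbb E[\partial_tF(U,\xi^\theta_-)\mid t_{12}=t]-\mathbb E\,\partial_tF(U,\xi^\theta)\Big)\,d\nu(t).$$

In both expectations, delete all pairs meeting $\{1,2\}$ from the point process. Also replace their contribution to $U$ by the constant $2(n-2)\mathbb Eg$. The two expectations then coincide.

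With or without the conditioning, each of the families $(t_{1j})_{j\ge3}$ and $(t_{2j})_{j\ge3}$ is i.i.d. with law $\nu$. The deletion therefore changes the point process with probability $O(u/n)$. It changes $U$ by $O(\sqrt{V/n})$ in $L^1$. Integrating in $t$ and $\theta$ proves the lemma. ∎

The last lemma uses two published results.

* *Zykov's theorem* [21]. Let $k\le l$. A graph on $R$ vertices with no clique of size $l+1$ has at most $\binom lk(R/l)^k$ cliques of size $k$.
* *The Meka–Nguyen–Vu inequality* [14], in degree two. Suppose that a quadratic multilinear polynomial in independent uniform signs has $r\ge2$ quadratic monomials on disjoint pairs of variables, each with a coefficient of modulus at least 1. Then it falls in any given interval of length 1 with probability at most $Cr^{-1/9}\sqrt{\log r}$.

**Lemma 6.** *For each $n$, let $X_1,\dots,X_n$ be i.i.d. with an arbitrary law. Let $h=h_n$ be a symmetric measurable real kernel with $h\ge-\eta_n$, where $0\le\eta_n\to0$. Suppose that*
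$$\mathbb P\Big(\max_{i<j}h(X_i,X_j)\ge1\Big)\to1.$$
*Then $U=\sum_{i<j}h(X_i,X_j)$ satisfies $\mathbb P(|U-a_n|\le A)\to0$ for every fixed $A$ and every sequence $a_n=o(n^2)$.*

**Proof.** Call a point $x$ *heavy* if $\mathbb P(h(x,X_1)\ge1/4)\ge1/2$, and *light* otherwise. Let $\pi$ be the probability that $X_1$ is heavy. By passing to subsequences, it suffices to treat three cases.

*Case 1: $\pi$ is bounded away from zero.* The proportion of pairs with $h\ge1/4$ has mean at least $\pi/2$ and variance $O(1/n)$. Hence $U\ge N(\pi/8-o_{\mathbb P}(1))$, and the conclusion follows.

*Case 2: $\pi\to0$ and $n\pi\to\infty$.* We use a chain argument, as in Erdős's solution of the Littlewood–Offord problem [7]. Take independent i.i.d. sequences $(Y_i)$ and $(Z_i)$, with the law of $X_1$ conditioned to be heavy and light, respectively. Let $U_k$ be the statistic of the sample $(Y_1,\dots,Y_k,Z_{k+1},\dots,Z_n)$, and let $E_k=\{|U_k-a_n|\le A\}$. Then $U$ has the law of $U_B$, where $B\sim\mathrm{Bin}(n,\pi)$ is independent of both sequences.

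Fix $R$, and let $k<l\le k+R\le n/4$. Write $\rho_i$ for the sum of $h_+$ over the pairs containing $i$ in the $k$-th sample. Then
$$U_l-U_k\ge\sum_{j>l}h_+(Y_l,Z_j)-Rn\eta_n-\sum_{i=k+1}^l\rho_i.$$
Since $\mathbb P(h(Y_l,Z_j)\ge1/4\mid Y_l)\ge1/3$, the first sum exceeds $n/20$ with probability tending to 1.

On $E_k$, the sum of $h_+$ over all pairs is at most $|a_n|+A+N\eta_n=o(n^2)$. By exchangeability, $\mathbb E[\rho_i\mathbf 1_{E_k}]=o(n)$ for $i>k$. Thus $\mathbb P(E_k\cap E_l)\to0$, uniformly in these $k$ and $l$. It follows that $\sum_{0\le j<R}\mathbb P(E_{k+j})\le1+o(1)$.

For fixed $j$, $d_{TV}(B,B+j)\to0$. Averaging over $j<R$ gives $\mathbb P(E_B)\le1/R+o(1)$. Now let $R\to\infty$.

*Case 3: $n\pi$ is bounded.* Call a pair an *edge* if $h\ge1$ on it. Let $\alpha(j)$ be the probability that $j$ independent light points span no edge. Since $(1-\pi)^n$ is bounded away from zero, the hypothesis gives $\alpha(n)\to0$. We first show that
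$$\alpha(\lfloor n/r\rfloor)\to0\quad\text{for every fixed integer }r\ge1.\tag{18}$$

Suppose instead that $\alpha(\lfloor n/r\rfloor)\ge\delta>0$ along a subsequence. Take $R$ independent blocks, each of $\lfloor n/(rk)\rfloor$ light points. Join two blocks if their union spans no edge. The expected number of $k$-cliques in this graph is at least $\delta\binom Rk$.

If there is no clique of size $2rk+1$, Zykov's theorem bounds the number of $k$-cliques by $e^{-(k-1)/(4r)}R^k/k!$. Choose $k$, and then $R$, so that this is at most $\frac\delta2\binom Rk$. A clique of size $2rk+1$ then exists with probability at least $\delta/2$. Such a clique contains at least $n$ points spanning no edge. Hence $\binom R{2rk+1}\alpha(n)\ge\delta/2$, a contradiction. This proves (18).

Split the light points of the sample into any fixed number of nearly equal groups. By (18), each group contains an edge with probability tending to 1. The largest matching of edges with light endpoints therefore has size tending to infinity in probability.

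Let $(X_i')$ be an independent copy of the sample, and put
$$\square_{ij}=h(X_i,X_j)-h(X_i',X_j)-h(X_i,X_j')+h(X_i',X_j').$$
Condition on $(X_i)$. For each edge of the matching, both middle values of $h$ are below $1/4$ with probability at least $1/4$. These events are independent over the matching, and on each of them $\square_{ij}\ge1/2-\eta_n\ge1/4$. So the number of disjoint pairs with $\square_{ij}\ge1/4$ tends to infinity in probability.

Finally, choose between $X_i$ and $X_i'$ using independent uniform signs. The resulting sample has the original law. Given $(X_i,X_i')_i$, its statistic is a quadratic multilinear polynomial in the signs, with quadratic coefficients $\square_{ij}/4$. Multiply this polynomial by 16 and cover the target interval by $O(1+A)$ intervals of length 1. The Meka–Nguyen–Vu inequality completes the proof. ∎

## References

[1] R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 1989.

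[2] R. Askey. *Orthogonal Polynomials and Special Functions.* SIAM, 1975.

[3] T. Cai, J. Fan and T. Jiang. Distributions of angles in random packing on spheres. *J. Mach. Learn. Res.* 14, 2013.

[4] C. Cutting, D. Paindaveine and T. Verdebout. Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. *Ann. Statist.* 45, 2017.

[5] C. Cutting, D. Paindaveine and T. Verdebout. Testing uniformity on high-dimensional spheres: the non-null behaviour of the Bingham test. *Ann. Inst. Henri Poincaré Probab. Stat.* 58, 2022.

[6] B. Ebner, E. García-Portugués and T. Verdebout. High-dimensional Sobolev tests on hyperspheres. Preprint, 2025.

[7] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

[8] L. Feng, T. Jiang, B. Liu and W. Xiong. Max-sum tests for cross-sectional independence of high-dimensional panel data. *Ann. Statist.* 50, 2022.

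[9] E. Giné. Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. *Ann. Statist.* 3, 1975.

[10] Y. He, G. Xu, C. Wu and W. Pan. Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* 49, 2021.

[11] J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty and S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.

[12] T. Jiang and T. Pham. Asymptotic analysis of high-dimensional uniformity tests under heavy-tailed alternatives. arXiv:2506.00393, 2025.

[13] G. A. Kabatiansky and V. I. Levenshtein. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.* 14, 1978.

[14] R. Meka, O. Nguyen and V. Vu. Anti-concentration for polynomials of independent random variables. *Theory Comput.* 12, 2016.

[15] I. Nourdin and G. Poly. Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.* 123, 2013.

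[16] T. Pham. Exact detection threshold of the packing test. arXiv:2608.00445, 2026.

[17] V. I. Rotar'. Limit theorems for polylinear forms. *J. Multivariate Anal.* 9, 1979.

[18] H. Shi. A note on the finite-exceedance dependence principle for sum–maximum asymptotic independence. arXiv:2611.03351, 2026.

[19] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[20] P. Zhao, H. Wang and L. Feng. Rank-based tests for mutual independence of high-dimensional random vectors via $L_q$ norm. arXiv:2605.25380, 2026.

[21] A. A. Zykov. On some properties of linear complexes. *Mat. Sbornik* 24(66), 1949.
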